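# ON THE ORDER OF CONSISTENCY OF MONOTONE ESTIMATES OF A PROBABILITY DENSITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A kernel estimate of a smooth density at a point of $\mathbb R^d$ needs negative weights to improve on the mean square error $n^{-4/(4+d)}$. We study this obstruction for arbitrary nonlinear estimates. The density is assumed to lie between two positive constants on a fixed neighbourhood of the point. An estimate is called monotone if moving an observation into this neighbourhood from outside never lowers it. We show that the minimax risk of monotone estimates is given by a one-sided modulus of continuity. This holds up to constant factors on convex classes, and up to a logarithm in the argument of the modulus on finite unions of convex classes.

The barrier $n^{-4/(4+d)}$ holds for all monotone estimates, even on a two-parameter family of quadratics. On that family the Epanechnikov kernel asymptotically minimizes, among monotone estimates, the sum of the maximal squared bias and the maximal variance. For arbitrary estimates and pointwise smoothness $\beta>2$, we find the exact order of the risk as a function of the total negative influence allowed. If, with the same smoothness, the Hessian at the point is confined to a set of small matrices, monotone estimates pass the barrier exactly when that set satisfies a degenerate elliptic equation, and a determinant gives the best exponent. For Hölder functions of $k$ unknown linear forms, monotonicity raises the effective dimension from $k$ to $\min(2k,d)$.

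## 1. Introduction

Let

$$X_1,X_2,\dots,X_n\tag{1.1}$$

be independent observations in $\mathbb R^d$ with a common law. Its density is to be estimated at one point, which we take as the origin.

Our smoothness assumptions are local. Fix a bounded Borel set $W\ni0$ of volume $|W|>0$, numbers $0<m<M<1/|W|$, and a probability measure $G$ on the complement of $W$. A Borel function $f$ on $W$ is *admissible* if $m\le f\le M$. It defines the law

$$P_f(du)=f(u)1_W(u)\,du+\Big(1-\int_Wf\Big)G(du).\tag{1.2}$$

A *class* is a nonempty set of admissible functions. Except in Lemma 1, Theorem 1 and Corollary 1, $W$ is the closed unit ball; any small ball about the point takes this form after a change of scale. Our lower bounds hold even when $G$ is known. The estimates we construct use only the observations in $W$ and do not depend on $G$.

We write $\mathcal H(\beta,L)$ for the class of $f$ such that

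$$|f(u)-\pi(u)|\le L|u|^\beta\qquad(u\in W)\tag{1.3}$$

for some polynomial $\pi$ of degree less than $\beta$. Since $|\pi|\le M+L$ on $W$, the coefficients of $\pi$ are bounded uniformly over the class.

PARZEN (1962) and ARIMOTO (1972) studied, for $d=1$, the linear estimates

$$\frac1n\sum_{i=1}^nK(X_i),\tag{1.4}$$

where $K$ depends on $n$. ARIMOTO showed that the one-point condition (1.3) suffices for a mean square error of order $n^{-2\beta/(2\beta+1)}$. In dimension $d$ the optimal order is $n^{-2\beta/(2\beta+d)}$; see BERTIN and KLUTCHNIKOFF (2026) for general domains.

For $\beta>2$ these kernels have a vanishing second moment, so they take negative values. With $K\ge0$ one cannot in general do better than $n^{-4/(4+d)}$ (ROSENBLATT 1956, for $d=1$), and the best such kernel is that of EPANECHNIKOV (1969).

Nonlinear constructions, such as those of TERRELL and SCOTT (1980) and ABRAMSON (1982), give nonnegative estimates of higher order. So the sign of the estimate is not the obstruction. We show that the obstruction is the sign of the influence of the observations.

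DEFINITION. An estimate $T=T(X_1,\dots,X_n)$ is *monotone* if replacing any one argument lying outside $W$ by any point of $W$ never decreases $T$.

Examples are (1.4) with $K\ge0$ vanishing off $W$, (1.4) with a radially nonincreasing $K$ of any support, and the nearest neighbour estimate. Medians, maxima, minima and all other nondecreasing functions of monotone estimates are again monotone. Put

$$R_n(\mathcal F)=\inf_{T\ \mathrm{monotone}}\ \sup_{f\in\mathcal F}E_f\,(T-f(0))^2,\tag{1.5}$$

$$\omega(t)=\sup\{f(0)-g(0):\ f,g\in\mathcal F,\ \|(f-g)_+\|\le t\}.\tag{1.6}$$

Here $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(W)$, and $w_\pm=\max(\pm w,0)$.

Theorem 1 shows that (1.6) governs (1.5). Theorems 2 and 3 extend the results of ROSENBLATT and EPANECHNIKOV to all monotone estimates. Theorem 4 concerns arbitrary estimates, and measures how much negative influence each order of consistency requires. Theorem 5 determines which constraints on the Hessian allow monotone estimates to pass the barrier. Theorem 6 shows that monotonicity can change the exponent even for Lipschitz densities.

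The question is suggested by the order barriers for positive operators (KOROVKIN 1960) and for monotone difference schemes (GODUNOV 1959; HARTEN, HYMAN and LAX 1976). Monotone schemes are known to be tied to degenerate elliptic equations (BARLES and SOUGANIDIS 1991; ALVAREZ et al. 1993). We know of no statistical counterpart for nonlinear estimates.

Several tools are borrowed. With $\|f-g\|$ in place of $\|(f-g)_+\|$, (1.6) is the modulus of DONOHO and LIU (1991) and DONOHO (1994). Unrestricted estimation over unions of convex sets was treated by CAI and LOW (2004) and JUDITSKY and NEMIROVSKI (2020), and we adapt the pairwise testing used in the latter work. The kernel that we attach to a nonlinear estimate is the projection of HÁJEK (1968); compare TERRELL and SCOTT (1992). Its use is close to the bias–variance argument of LOW (1995).

Two points are left open. The exact constant in Theorem 3 concerns the sum of the maximal squared bias and the maximal variance, and we do not find the exact constant for (1.5). For nonconvex constraints, the bounds in Theorem 5 differ by a logarithm.

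## 2. Main Results

The letters $c,C$ denote positive constants which may change from line to line and do not depend on $n$ or $G$. The notation $\asymp$ means that the ratio lies between two such constants. Kernels are extended by zero outside $W$, and $n\ge2$.

The lower bounds rest on the fact that a monotone estimate gains nothing from the region where one density lies above the other in the wrong direction.

**LEMMA 1.** *Let $f,g_1,\dots,g_J$ be admissible, with $f(0)-g_j(0)\ge\varepsilon>0$. Put $v_j=(f-g_j)_+$ and $C_1=\max\{1/m,\ 1/(1-M|W|)\}$. Suppose that*

$$\frac1{J^2}\sum_{j,l}\exp\Big\{C_1n\Big(\langle v_j,v_l\rangle+\int v_j\int v_l\Big)\Big\}\le2.\tag{2.1}$$

*Then every monotone estimate has mean square error at least $\varepsilon^2/16$ at one of $f,g_1,\dots,g_J$. For $J=1$, condition (2.1) holds if $\|v_1\|\le c_1n^{-1/2}$, where $c_1>0$ depends only on $m,M,|W|$.*

*Proof.* The function $f-v_j=\min(f,g_j)$ is admissible and at most $g_j$. We can therefore couple $P_{f-v_j}$ and $P_{g_j}$ so that the two observations either coincide, or the first lies outside $W$ and the second in $W$. Changing one argument at a time, we see that a monotone $T$ is stochastically larger under $g_j$ than under $f-v_j$. Hence, for $B=\{T\ge f(0)-\varepsilon/2\}$,

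$$P_f^n(B^c)+\frac1J\sum_jP^n_{g_j}(B)\ \ge\ P^n_f(B^c)+\frac1J\sum_jP^n_{f-v_j}(B).\tag{2.2}$$

The likelihood ratio of $J^{-1}\sum_jP^n_{f-v_j}$ with respect to $P_f^n$ has second moment

$$\frac1{J^2}\sum_{j,l}\Big(1+\int\frac{v_jv_l}f+\frac{\int v_j\int v_l}{1-\int f}\Big)^n\le2.$$

So these two laws are at total variation distance at most $1/2$, and the right side of (2.2) is at least $1/2$. Thus under one of $f,g_1,\dots,g_J$ the error is at least $\varepsilon/2$ with probability at least $1/4$. The last assertion follows from $(\int v_1)^2\le|W|\,\|v_1\|^2$. ∎

**THEOREM 1.** *The following statements hold with constants depending only on $m,M,|W|$.*

(i) *For every class $\mathcal F$,*

$$R_n(\mathcal F)^{1/2}\ge\tfrac14\,\omega(c_1n^{-1/2}).\tag{2.3}$$

(ii) *If $\mathcal F$ is convex, then $R_n(\mathcal F)^{1/2}\asymp\omega(n^{-1/2})$. This order is attained by a constant plus an estimate (1.4) with $K\ge0$.*

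(iii) *If $\mathcal F$ is the union of $N$ convex classes, then*

$$R_n(\mathcal F)^{1/2}\le\omega\Big(C\sqrt{\log(nN)/n}\Big)+C/n.\tag{2.4}$$

*Proof.* Part (i) is Lemma 1 with $J=1$.

(ii) Put $\delta=(M/n)^{1/2}$. In $L^2(W)\times\mathbb R$ consider the convex set

$$\mathcal C=\{(v,t):\ v\ge f-g\ \text{a.e. and}\ t\le f(0)-g(0)\ \text{for some }f,g\in\mathcal F\}.$$

It is disjoint from the open convex set $\{\|v\|<\delta,\ t>\omega(\delta)\}$. By separation there is $(K,s)\ne0$, with $s\ge0$, such that

$$st-\langle K,v\rangle\le s\,\omega(\delta)-\delta\|K\|\qquad\text{on }\mathcal C.$$

Since $(0,0)\in\mathcal C$, we have $s>0$, and we may take $s=1$. Since $v$ can be increased without leaving $\mathcal C$, we have $K\ge0$.

Now take $v=f-g$ and $t=f(0)-g(0)$. We find that the oscillation of $f(0)-\langle K,f\rangle$ over $\mathcal F$ is at most $\omega(\delta)-\delta\|K\|$. After adding a suitable constant, the estimate (1.4) has absolute bias at most half this number. Its standard deviation is at most $\delta\|K\|$, so its root mean square error is at most $\omega(\delta)$.

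Finally $\omega$ is concave, nonnegative and nondecreasing. Hence $\omega(t)\le\omega(\lambda t)\le\lambda\omega(t)$ for $\lambda\ge1$, and (2.3) completes the proof of (ii).

(iii) Write $\mathcal F=\mathcal F_1\cup\dots\cup\mathcal F_N$, and put

$$\delta^2=33M\log(nN)/n,\qquad\Delta=\omega(\delta)+1/n.$$

Call the multiples of $\Delta$ in $[0,M]$ *levels*. For each level $t$ and each pair $i,j$, let

$$\mathcal U=\{f\in\mathcal F_i:f(0)\ge t\},\qquad\mathcal V=\{g\in\mathcal F_j:g(0)\le t-\Delta\}.$$

We define a test $(t,i,j)$. If $\mathcal U$ is empty, it always fails. If only $\mathcal V$ is empty, it always passes.

Otherwise let $K$ be the element of least norm in the closed convex set $\overline{\mathcal U-\mathcal V+L^2_+}$, where $L_+^2$ is the cone of nonnegative functions. The least norm equals $\inf\|(f-g)_+\|$ over $f\in\mathcal U$, $g\in\mathcal V$. It is at least $\delta$, because $\Delta>\omega(\delta)$. A minimizing sequence of the form $(f_l-g_l)_+$ converges to $K$, so $0\le K\le M$. Moreover

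$$\langle K,f-g\rangle\ge\|K\|^2\qquad(f\in\mathcal U,\ g\in\mathcal V).$$

The test passes if

$$\frac1n\sum_lK(X_l)\ge\sup_{g\in\mathcal V}\langle K,g\rangle+\tfrac12\|K\|^2.\tag{2.5}$$

We have $\operatorname{var}K(X_1)\le M\|K\|^2$. By Bernstein's inequality, the probability of failing under a member of $\mathcal U$, or of passing under a member of $\mathcal V$, is at most $\exp(-n\delta^2/(11M))=(nN)^{-3}$.

Let $T$ be the largest level $t$ for which some $i$ passes $(t,i,j)$ for all $j$, and put $T=0$ if there is none. Since all the kernels are nonnegative, $T$ is monotone.

Let the true function $f$ belong to $\mathcal F_{i_0}$, and let $t_0$ be the largest level not exceeding $f(0)$. Outside an event of probability at most $N(Mn+2)(nN)^{-3}$, two things happen. All tests $(t_0,i_0,j)$ pass, and all tests $(t,i,i_0)$ with $t\ge f(0)+\Delta$ fail. Then $|T-f(0)|<\Delta$. Since always $|T-f(0)|\le M$, we obtain (2.4). ∎

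If $L_+^2$ is omitted in the proof of (iii), the kernels satisfy only $|K|\le M$. The same argument then gives an estimate, not necessarily monotone, which satisfies (2.4) with $\|f-g\|$ in place of $\|(f-g)_+\|$ in (1.6). We use this in Theorem 6.

As a first application, no monotone estimate can remove the boundary effect.

**COROLLARY 1.** *If $W=\{|u|\le1,\ u_1\ge0\}$ and $\beta\ge2$, then $R_n(\mathcal H(\beta,L))\asymp n^{-4/(5+d)}$.*

*Proof.* Let $w$ be a difference of two members of the class, with $w(0)=\varepsilon>0$. Its average over $\{0\le u_1\le c\varepsilon,\ u_2^2+\dots+u_d^2\le c\varepsilon\}$ is at least $\varepsilon/2$. Hence $\|w_+\|^2\ge c\varepsilon^{(5+d)/2}$. The difference $w=\varepsilon-c(u_1+|u|^2)$ attains this order. So $\omega(t)\asymp t^{4/(5+d)}$ for small $t$, and Theorem 1(ii) applies. ∎

We return to the unit ball. The next theorem shows that the barrier is met at almost every fixed density of a family with only two unknown parameters.

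**THEOREM 2.** *Let $r>0$ and $m\le f_0\le M-2r$, and put*

$$f_{s,t}(u)=f_0(u)+s+t|u|^2\qquad(0\le s,t\le r).$$

*Let $T_n$ be any monotone estimates; they may depend on $f_0$. Then for Lebesgue almost every $(s,t)$,*

$$\limsup_{n\to\infty}\ n^{4/(4+d)}E_{f_{s,t}}(T_n-f_{s,t}(0))^2>0.\tag{2.6}$$

*Proof.* Put $\psi=n^{-2/(4+d)}$. Let $S_n$ be the set of $(s,t)$ at which the mean square error is at most $\eta^2\psi^2$. For a small constant $c_2$ and $0<\eta<c_2$, put

$$J=\lfloor c_2/\eta\rfloor,\qquad z=(-5\eta\psi,\ r/J).$$

If two parameters differ by $jz$ with $1\le j\le J$, the corresponding densities differ on $W$ by

$$w(u)=5j\eta\psi-(jr/J)|u|^2.$$

Here $w_+\le5c_2\psi$, and $w_+$ vanishes for $|u|^2>5c_2\psi/r$. Since $\psi^{2+d/2}=1/n$, we have $\|w_+\|\le c_1n^{-1/2}$ when $c_2$ is small. By Lemma 1 the two parameters cannot both lie in $S_n$.

Thus the sets $S_n+jz$, $0\le j\le J$, are disjoint. They lie in a fixed rectangle, so $S_n$ has area at most $C\eta$. A parameter violating (2.6) belongs to $S_n$ for all large $n$. By Fatou's lemma, such parameters form a set of area at most $C\eta$, and $\eta$ is arbitrarily small. ∎

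By contrast, a fixed signed kernel reproducing quadratics gives mean square error $O(1/n)$ on this family when $f_0$ is known.

For sharper statements we attach a kernel to every square integrable estimate $T$, monotone or not. The laws (1.2) have bounded densities with respect to each other, so square integrability does not depend on $f$. Define

$$K_f(y)=\sum_{i=1}^n\big\{E_f(T\mid X_i=y)-E_f(T\mid X_i\notin W)\big\}\qquad(y\in W).\tag{2.7}$$

For (1.4) with a kernel vanishing off $W$, we have $K_f=K$. For a monotone estimate, $K_f\ge0$. We call $\int(K_f)_-$ the *negative influence* of $T$ at $f$.

**LEMMA 2.** *Let $f,g$ be admissible, $w=f-g$ and $f_t=g+tw$. Suppose that at every $f_t$, $0\le t\le1$, the estimate $T$ has absolute bias at most $b$, variance at most $\sigma^2$, and negative influence at most $\nu$. Then for some $t\in[0,1]$,*

$$w(0)\le2b+\sigma\sqrt n\,\Big\{\Big(\int\frac{w_+^2}{f_t}\Big)^{1/2}+C\int w_+\Big\}+\nu\sup w_-.\tag{2.8}$$

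*Proof.* The function $t\mapsto E_{f_t}T$ is a polynomial, with derivative $\langle K_{f_t},w\rangle$. By the mean value theorem there is $t$ such that, with $K=K_{f_t}$,

$$w(0)-2b\le\langle K,w\rangle\le\langle K,w_+\rangle+\nu\sup w_-.\tag{2.9}$$

We now work under $f_t$. Let $Y_i=X_i$ if $X_i\in W$, and let $Y_i$ be a fixed extra symbol otherwise. By orthogonal projection and the Cauchy–Schwarz inequality,

$$\sigma^2\ge\sum_i\operatorname{var}E(T\mid Y_i)\ge n^{-1}\operatorname{var}K(X_1).$$

Since $K$ vanishes off $W$, we have $(EK(X_1))^2\le M|W|\,EK(X_1)^2$. Therefore $|EK(X_1)|\le C\sigma\sqrt n$. Finally

$$\langle K,w_+\rangle=\operatorname{cov}\Big(K(X_1),\ \frac{w_+}{f_t}(X_1)\Big)+EK(X_1)\int w_+,$$

where $w_+/f_t$ is taken as zero off $W$. Applying the Cauchy–Schwarz inequality to the covariance and inserting in (2.9), we get (2.8). ∎

Let $K_0(u)=Z^{-1}(1-|u|^2)_+$ be the Epanechnikov kernel, normalized to have integral one, and put $K_h(u)=h^{-d}K_0(u/h)$. We write

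$$\mu=\int|u|^2K_0=\frac d{d+4},\qquad\rho=\int K_0^2,$$

and note that $Z\rho=1-\mu$.

**THEOREM 3.** *Let $m+L<a\le M-L$. Suppose that*

(i) *$\mathcal F$ contains the functions $s+t|u|^2$ with $m+L\le s\le a$ and $|t|\le L$, and that*

(ii) *every $f\in\mathcal F$ belongs to $\mathcal H(2,L)$ and has $f(0)\le a$.*

*Let $b(T)$ and $\sigma^2(T)$ be the suprema over $\mathcal F$ of the absolute bias and of the variance. Then, as $n\to\infty$,*

$$\inf_{T\ \mathrm{monotone}}\{b(T)^2+\sigma^2(T)\}=(1+o(1))\min_{h>0}\Big\{(L\mu h^2)^2+\frac{a\rho}{nh^d}\Big\}.\tag{2.10}$$

*The estimate (1.4) with kernel $K_h$, for the minimizing $h$, attains (2.10).*

*Proof.* For the minimizing $h$, put $b_0=L\mu h^2$ and $\sigma_0^2=a\rho/(nh^d)$. Then $4b_0^2=d\sigma_0^2$, that is,

$$b_0^2/(b_0^2+\sigma_0^2)=\mu.\tag{2.11}$$

By (ii) and symmetry, the kernel $K_h$ has absolute bias at most $b_0$ and variance at most $(1+Lh^2/a)\sigma_0^2$.

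For the converse, let $T$ be monotone, and write $b=b(T)$ and $\sigma=\sigma(T)$. Apply Lemma 2 with $\nu=0$ to

$$f=a-L|u|^2,\qquad g=a-2Lh^2+L|u|^2.$$

By (i), the segment between them lies in $\mathcal F$ for large $n$. Here $w_+=2Lh^2ZK_0(u/h)$. On the support of $w_+$ we have $f_t=a+O(h^2)$, and also $\int w_+=o(\|w_+\|)$. Dividing (2.8) by $2Lh^2$ gives

$$1\le\mu\,\frac b{b_0}+(1+o(1))(1-\mu)\frac\sigma{\sigma_0},$$

uniformly in $T$. By convexity of the square and (2.11),

$$1-o(1)\le\mu\frac{b^2}{b_0^2}+(1-\mu)\frac{\sigma^2}{\sigma_0^2}=\frac{b^2+\sigma^2}{b_0^2+\sigma_0^2}.\qquad∎$$

SACKS and YLVISAKER (1981) proved, for $d=1$, the optimality of this kernel among linear estimates over a full class of the type (ii). Theorem 3 allows nonlinear estimates and requires only the quadratics in (i).

We now drop monotonicity and determine what a given amount of negative influence buys.

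**THEOREM 4.** *Let $\beta>2$ and $\nu\ge0$. Let $\mathcal T_\nu$ be the set of all estimates whose negative influence is at most $\nu$ at every $f\in\mathcal H(\beta,L)$. Put*

$$\tau=\min\{1,\ \max(\nu,\ n^{-2/(4+d)})\}.$$

*Then, uniformly in $n$ and $\nu$,*

$$\inf_{T\in\mathcal T_\nu}\ \sup_{f\in\mathcal H(\beta,L)}E_f(T-f(0))^2\ \asymp\ n^{-2\beta/(2\beta+d)}\ \tau^{-d(\beta-2)/(2\beta+d)}.\tag{2.12}$$

*Proof.* Define $H\le1$ by $n\tau^{2+d/2}H^{2\beta+d}=1$. The right side of (2.12) is then $(\tau H^\beta)^2$.

For the lower bound, fix an integer $l>\beta$ and put

$$w(u)=cH^\beta\big\{(1-|u|^2/H^2)_+^l-(1-2\tau)_+\big\}.$$

If $c$ is small, $(m+M)/2+tw$ belongs to $\mathcal H(\beta,L)$ for $0\le t\le1$, by scaling and Taylor's formula. We have $w\le w(0)=cH^\beta\min(1,2\tau)$, and $w_+$ vanishes for $|u|>\sqrt{2\tau}\,H$. Hence $\sqrt n\,\|w_+\|\le C$.

Also $\nu\sup w_-\le w(0)/2$. Indeed $w_-=0$ when $\tau\ge1/2$, and otherwise $\nu\le\tau$ and $w_-\le cH^\beta$. If $r^2$ is the maximal risk of $T\in\mathcal T_\nu$, Lemma 2 now gives $w(0)/2\le Cr$, as required.

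For the upper bound, first let $\nu<n^{-2/(4+d)}$. Since $\mathcal H(\beta,L)\subset\mathcal H(2,C)$, the kernel $K_h$ with $h=n^{-1/(4+d)}$ suffices.

Otherwise $\tau\le\nu$. Put $h=c\sqrt\tau H$. Let $K^*$ vanish outside the ball of radius $H$, and on that ball let it be the polynomial of degree less than $\beta$ such that

$$\int(K_h+K^*)\,\pi=\pi(0)$$

for all polynomials $\pi$ of degree less than $\beta$. For the monomials $\pi$ in $u/H$, the number $\pi(0)-\int K_h\pi$ vanishes in degrees $0$ and $1$. In higher degrees it is at most $(h/H)^2$ in absolute value. Scaling therefore gives $|K^*|\le C(h/H)^2H^{-d}$.

For small $c$, the kernel $K_h+K^*$ has negative influence at most $Cc^2\tau\le\nu$. Its absolute bias is at most $C(h^\beta+\tau H^\beta)\le C\tau H^\beta$. Its variance is at most $C/(nh^d)\le C(\tau H^\beta)^2$. ∎

Thus every estimate with maximal risk $o(n^{-4/(4+d)})$ on $\mathcal H(\beta,L)$ has, somewhere in the class, negative influence of larger order than $n^{-2/(4+d)}$. Every estimate of the optimal order has maximal negative influence bounded away from zero. This applies in particular to estimates that are themselves nonnegative.

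We next ask what further knowledge of $f$ lets a monotone estimate pass the barrier. For $f\in\mathcal H(\beta,L)$ with $\beta>2$, write the quadratic part of $\pi$ as $u^\top A(f)u$. Thus $2A(f)$ is the Hessian at the origin.

Let $\mathcal A$ be any nonempty set of symmetric matrices of operator norm at most $(M-m)/4$; this bound serves to make the corresponding quadratics admissible. Put

$$\mathcal H_{\mathcal A}=\{f\in\mathcal H(\beta,L):A(f)\in\mathcal A\},$$

$$D(\delta)=\sup\{\det(A'-A+2\delta I):\ A,A'\in\mathcal A,\ A'-A\succeq-\delta I\}.\tag{2.13}$$

For bounded $\delta>0$ we have $\delta^d\le D(\delta)\le C$.

**THEOREM 5.** *Let $\beta>2$ and $\theta=\min(\beta,4)$, and write $d_\kappa=d-\kappa(1-2/\theta)$.*

(i) *If $0\le\kappa\le d$ and $D(\delta)=O(\delta^\kappa)$ as $\delta\to0$, then*

$$R_n(\mathcal H_{\mathcal A})\le C(\log n/n)^{4/(4+d_\kappa)}.$$

*The logarithm may be omitted if $\mathcal A$ is convex.*

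(ii) *If $0\le\kappa\le d$ and $D(\delta)\ge c\delta^\kappa$ for all small $\delta$, then $R_n(\mathcal H_{\mathcal A})\ge cn^{-4/(4+d_\kappa)}$.*

(iii) *For every $\mathcal A$,*

$$\liminf_{n\to\infty}\frac{\log(1/R_n(\mathcal H_{\mathcal A}))}{\log n}=\frac4{4+d_{\kappa_0}},\qquad\text{where}\quad\kappa_0=\liminf_{\delta\to0}\frac{\log D(\delta)}{\log\delta}.\tag{2.14}$$

*Proof.* (i) Let $f,g\in\mathcal H_{\mathcal A}$, and put $w=f-g$ and $S=A(g)-A(f)$. Suppose that $\varepsilon=w(0)>0$. The even part $\bar w(u)=(w(u)+w(-u))/2$ satisfies $\|\bar w_+\|\le\|w_+\|$ and

$$\bar w(u)\ge\varepsilon-u^\top Su-C_2|u|^\theta.\tag{2.15}$$

Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $S$, and put

$$\delta=\max(-\lambda_1,\ \varepsilon^{1-2/\theta}),\qquad\eta=\delta^{\theta/(\theta-2)}\ge\varepsilon.$$

The number $\delta$ stays in a bounded range, on which $D(\delta)\le C\delta^\kappa$. In an orthonormal eigenbasis of $S$, substitute

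$$u_i=r\Big(\frac\eta{\lambda_i+2\delta}\Big)^{1/2}z_i,\qquad|z|\le1,$$

where $r$ is a small constant. Then $|u|^\theta\le r^\theta\eta$, and in particular $u\in W$. The Jacobian is at least $r^d\eta^{d/2}D(\delta)^{-1/2}$. By (2.15),

$$\bar w\ge\varepsilon-r^2\eta\sum_i\frac{\lambda_i}{\lambda_i+2\delta}z_i^2-C_2r^\theta\eta.$$

Each fraction here is less than one. If $\eta=\varepsilon$, then $\bar w\ge\eta/2$ for all $|z|\le1$. Otherwise $\lambda_1=-\delta$, and the first fraction equals $-1$. Since $\theta>2$, we then have $\bar w\ge r^2\eta/4$ on the part of the unit ball where $z_1^2-z_2^2-\dots-z_d^2\ge1/2$. In both cases

$$\|w_+\|^2\ge c\,\eta^{2+d/2}D(\delta)^{-1/2}\ge c\,\eta^{2+d_\kappa/2}\ge c\,\varepsilon^{2+d_\kappa/2}.\tag{2.16}$$

Hence $\omega(t)\le Ct^{4/(4+d_\kappa)}$. If $\mathcal A$ is convex, so is $\mathcal H_{\mathcal A}$, and Theorem 1(ii) applies.

In general, cover $\mathcal A$ by $N\le Cn^{d(d+1)/2}$ operator norm balls of radius $1/n$, with centres $A_i\in\mathcal A$. Let $\mathcal F_i$ be the convex class of those $f\in\mathcal H(\beta,L)$ for which $A(f)$ lies in the $i$-th ball.

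Replacing $A(f)$ by $A_i$ changes $f$ by at most $1/n$ and leaves $f(0)$ fixed. The derivation of (2.16) used only (2.15) and the boundedness of $\varepsilon$, so it applies to the changed functions. The modulus of $\bigcup_i\mathcal F_i$ is therefore at most $C(t+1/n)^{4/(4+d_\kappa)}$. This union contains $\mathcal H_{\mathcal A}$, and Theorem 1(iii) proves (i).

(ii) Let $\varepsilon$ be small and $\delta=\varepsilon^{1-2/\theta}$. Choose $A,A'\in\mathcal A$ such that $S=A'-A\succeq-\delta I$ and $\det(S+2\delta I)\ge D(\delta)/2$. With $a=(m+M)/2$ and a small constant $c_0$, the functions

$$f=a+\varepsilon+u^\top Au-c_0|u|^\theta,\qquad g=a+u^\top A'u$$

belong to $\mathcal H_{\mathcal A}$. (For $\beta>4$ the term $|u|^4$ is part of the polynomial $\pi$.) Since $2\delta|u|^2-c_0|u|^\theta\le C\varepsilon$ for all $u$,

$$f-g\le C\varepsilon-u^\top(S+2\delta I)u.$$

Consequently

$$\|(f-g)_+\|^2\le C\varepsilon^{2+d/2}D(\delta)^{-1/2}.\tag{2.17}$$

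Under the hypothesis of (ii), this is at most $C\varepsilon^{2+d_\kappa/2}$. Take $\varepsilon=cn^{-2/(4+d_\kappa)}$ and apply Lemma 1.

(iii) Part (i) applies with $\kappa=0$ and with every $\kappa\in[0,\kappa_0)$. This gives the inequality $\ge$ in (2.14).

For $\kappa$ slightly larger than $\kappa_0$, we have $D(\delta)\ge\delta^\kappa$ along a sequence $\delta\to0$. Apply (2.17) and Lemma 1 along this sequence, with $n=\lfloor c\,\varepsilon^{-2-d_\kappa/2}\rfloor$. We obtain $R_n\ge cn^{-4/(4+d_\kappa)}$ for infinitely many $n$. Letting $\kappa\downarrow\kappa_0$ gives the opposite inequality. ∎

Say that $\mathcal A$ *satisfies a degenerate elliptic equation* if it lies in the zero set of a real function $\Phi$ on the symmetric matrices such that

$$\Phi(S)\ge\Phi(S')\ \text{ for }S\succeq S',\qquad\Phi(S+tI)=\Phi(S)+t.$$

**COROLLARY 2.** *Under the assumptions of Theorem 5, the following hold.*

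(i) *If $\mathcal A$ satisfies no degenerate elliptic equation, then $R_n(\mathcal H_{\mathcal A})\asymp n^{-4/(4+d)}$.*

(ii) *If it satisfies one, then $R_n(\mathcal H_{\mathcal A})\le C(\log n/n)^{4/(3+d+2/\theta)}$, which is smaller by a power of $n$.*

(iii) *If $\mathcal A$ is uniformly elliptic, in the sense that $\lambda_{\max}(A'-A)\le C\lambda_{\max}(A-A')$ for all $A,A'\in\mathcal A$, then*

$$R_n(\mathcal H_{\mathcal A})\le C(\log n/n)^{2\theta/(2\theta+d)}.$$

*Proof.* A function $\Phi$ exists if and only if no two members of $\mathcal A$ differ by a positive definite matrix. Necessity is clear. For sufficiency take

$$\Phi(S)=\sup_{A\in\mathcal A}\lambda_{\min}(S-A).$$

In case (i), therefore, $D(\delta)\ge c$. Theorem 5(ii) gives the lower bound, and the kernel $K_h$ gives the upper bound.

In case (ii), every difference occurring in (2.13) has an eigenvalue in $[-\delta,0]$, so $D(\delta)=O(\delta)$. In case (iii), all its eigenvalues are $O(\delta)$, so $D(\delta)=O(\delta^d)$. Apply Theorem 5(i). ∎

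For example, within a small ball of matrices about zero:

- the diagonal matrices, and the negative semidefinite matrices, have $\kappa_0=0$;
- the singular positive semidefinite matrices have $\kappa_0=1$;
- the matrices of trace zero have $\kappa_0=d$;
- for $d=2$ and $p\ge1$, the curve $\{\operatorname{diag}(t,-t^p):t\ge0\}$ has $\kappa_0=1+1/p$.

So a continuum of exponents occurs, but $\kappa_0$ never lies strictly between $0$ and $1$.

The last theorem concerns a loss that occurs even for $\beta\le2$. Let $1\le k<d$, and let $\mathcal I$ be the class of functions

$$f(u)=\varphi(Qu),$$

where $Q$ is any $k\times d$ matrix with orthonormal rows. The function $\varphi$ is defined on the unit ball of $\mathbb R^k$ and satisfies $m\le\varphi\le M$. Its derivatives of order $\lceil\beta\rceil-1$ are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.

**THEOREM 6.** *Let $\beta>0$ and $\theta=\min(\beta,2)$. Then*

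$$R_n(\mathcal I)\asymp\begin{cases}(\log n/n)^{2\theta/(2\theta+2k)},&d>2k,\\[2pt] n^{-2\theta/(2\theta+d)},&d\le2k.\end{cases}\tag{2.18}$$

*If $Q$ is known, a monotone estimate has maximal risk $O(n^{-2\theta/(2\theta+k)})$. If $Q$ is unknown and monotonicity is not required, some estimate has maximal risk $O((\log n/n)^{2\beta/(2\beta+k)})$.*

*Proof.* For known $Q$, use the uniform kernel on $W\cap\{|Qu|\le h\}$. For the upper bound in (2.18) when $d\le2k$, use $K_h$. In both cases symmetry makes the bias $O(h^\theta)$, and the variances are $O(1/(nh^k))$ and $O(1/(nh^d))$ respectively.

Let $d>2k$. Let $w=\varphi(Qu)-\varphi'(Q'u)$ be a difference of two members of $\mathcal I$, with $w(0)=\varepsilon>0$. Let $\Pi$ be the orthogonal projection onto the span of the rows of $Q$ and $Q'$; its rank is at most $2k$. The even part of $w$ is at least $\varepsilon-C|\Pi u|^\theta$. Hence

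$$\|w_+\|^2\ge c\,\varepsilon^{2+2k/\theta}.\tag{2.19}$$

Cover the set of matrices $Q$ by $N\le n^C$ balls of radius $n^{-1/\min(\beta,1)}$, with centres in that set. For each ball take the convex hull of the corresponding members of $\mathcal I$. Every function in such a hull is uniformly within $C/n$ of a member of $\mathcal I$ with the same value at the origin. By (2.19), the union of the hulls has modulus at most $C(t+1/n)^{\theta/(\theta+k)}$. Theorem 1(iii) gives the upper bound in (2.18).

For the lower bounds, let $Qu=(u_1,\dots,u_k)$ and $a=(m+M)/2$. With a small constant $c_0$, put $\varepsilon=c_0h^\theta$ and

$$f=a+\varepsilon-c_0|Qu|^\theta,\qquad g_j=a+c_0|Q_ju|^\theta.$$

These functions belong to $\mathcal I$. The function $v_j=(f-g_j)_+$ is at most $\varepsilon$, and it vanishes unless $|Qu|\le h$ and $|Q_ju|\le h$.

If $d\le2k$, let $J=1$ and let $Q_1$ select the last $k$ coordinates. Then $\|v_1\|^2\le Ch^{2\theta+d}$, and Lemma 1 applies with $h=cn^{-1/(2\theta+d)}$.

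If $d>2k$, let $J=\lfloor h^{-1/2}\rfloor$ and

$$Q_ju=\big(u_{k+1},\dots,u_{2k-1},\ u_{2k}\cos(j\sqrt h)+u_{2k+1}\sin(j\sqrt h)\big),\qquad1\le j\le J.$$

The support of $v_j$ has volume at most $Ch^{2k}$. For $j\ne l$, the two strips in the $(u_{2k},u_{2k+1})$-plane meet at an angle of at least $\sqrt h$. So the supports of $v_j$ and $v_l$ overlap in volume at most $Ch^{2k+1/2}$.

Choose $h$ by $nh^{2\theta+2k}=c_3\log n$. The left side of (2.1) is then at most

$$J^{-1}n^{Cc_3}+\exp(C\sqrt h\log n).$$

This tends to one if $c_3$ is small. Lemma 1 completes the proof of (2.18).

For the last assertion we use commuting convolutions, a device of GOLDENSHLUGER and LEPSKI (2009). Let $h\le1/4$. Let $\Lambda$ be convolution with a product kernel. Along the rows of $Q$ this kernel has radius $h$ and reproduces polynomials of degree less than $\beta$. In the orthogonal directions it is uniform on a ball of radius $1/4$. Define $\Lambda'$ in the same way from $Q'$.

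On $|u|\le1/2$, the operator $I-\Lambda$ applied to $\varphi(Qu)$ gives $O(h^\beta)$, and so does $I-\Lambda'$ applied to $\varphi'(Q'u)$. The two operators commute and their kernels have bounded $L^1$ norms. Hence $(I-\Lambda)(I-\Lambda')w(0)=O(h^\beta)$.

The kernel of $\Lambda+\Lambda'-\Lambda\Lambda'$ is supported in $W$ and has $L^2$ norm $O(h^{-k/2})$. Therefore

$$|w(0)|\le Ch^\beta+Ch^{-k/2}\|w\|.$$

So the two-sided modulus of $\mathcal I$ is $O(t^{2\beta/(2\beta+k)})$. The same covering and the remark after Theorem 1 finish the proof. ∎

That an unknown orientation costs only a logarithm for unrestricted estimates is familiar from regression; see LEPSKI and SERDYUKOVA (2014), and SERDYUKOVA (2026) for lower bounds. For monotone estimates the exponent itself changes, even when $\beta\le2$.

Finally, the results obtained from Lemma 1 and Theorem 1 carry over to regression.

**COROLLARY 3.** *Suppose that we observe $(X_i,Y_i)$, $1\le i\le n$, where $Y_i=f(X_i)+\xi_i$. Let the $X_i$ be uniform on $W$ and the $\xi_i$ standard normal, all independent. Call an estimate monotone if it is nondecreasing in each $Y_i$. Then Theorems 1, 2, 5 and 6 and Corollaries 1 and 2 hold with other constants, (1.4) being replaced by $|W|\,n^{-1}\sum_iK(X_i)Y_i$.*

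*Proof.* In Lemma 1, couple the samples by using the same $X_i$ and $\xi_i$. The second moment of the likelihood ratio is now

$$J^{-2}\sum_{j,l}\big(Ee^{v_j(X_1)v_l(X_1)}\big)^n\le J^{-2}\sum_{j,l}e^{Cn\langle v_j,v_l\rangle},$$

since $0\le v_j\le M$. So the lemma holds with another constant $C_1$.

The new linear estimate is monotone when $K\ge0$. It has mean $\langle K,f\rangle$ and variance at most $C\|K\|^2/n$. For $|K|\le M$ we have $E|K(X_1)Y_1|^p\le C^pp!\,\|K\|^2$ for all integers $p\ge2$. Bernstein's inequality therefore bounds the error probabilities of (2.5) by $e^{-cn\|K\|^2}$. The proofs in question use no other property of the model. ∎

Local averages and local quantiles with weights not depending on the responses are monotone in this sense. So are forests whose splits ignore the responses. Since $s+t|u|^2$ is an additive function, Theorem 2 shows that no monotone estimate escapes the order $n^{-4/(4+d)}$ in an additive model. TAN, AGARWAL and YU (2022) found a related loss for trees that average over axis-parallel leaves.
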